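# Error bounds and regularized exchange methods for solvable semi-infinite conic programs without constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized explicit exchange method of Okuno, Hayashi and Fukushima treats convex programs with infinitely many conic constraints. For a solvable problem with a Slater point and suitably coupled parameters, its iterates are bounded and all their accumulation points are optimal. Without a Slater point, they may diverge.

We remove the Slater condition by strengthening the search for violated constraints: up to $p$ indices are examined jointly, and violation is measured by Euclidean distance. Let $n$ be the number of variables and $d$ the dimension of the feasible set. If a solution exists and $p\ge\min\{n,n-d+1\}$, the convergence theorem holds with the same coupling and no constraint qualification. With geometric parameters, accuracy $\delta$ takes $O(\delta^{-2})$ exchanges. We also show that this value of $p$ is the least possible for $d\ge2$ in an oracle model. For $p\le n-d$, no deterministic or randomized method in that model has the same guarantee, even on linear problems with $C^\infty$ data.

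## 1 Introduction

The subject of this paper is the semi-infinite conic program (SICP)

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& A(t)^\top x-b(t)\in\mathcal K\quad(\forall t\in T).\end{array}\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $T$ is a nonempty set, $A(t)\in\mathbb R^{n\times m}$, $b(t)\in\mathbb R^m$, and $\mathcal K\subseteq\mathbb R^m$ is a closed convex cone. Okuno, Hayashi and Fukushima [12] studied the case in which $T$ is compact, $A$ and $b$ are continuous, $f$ is continuously differentiable, and $\mathcal K$ is a product of second-order cones (SOCs). Like them, we make the following assumption throughout.

**Assumption A.** SICP (1.1) has an optimal solution.

Their analysis also requires the Slater condition, namely that some $x$ satisfies

$$A(t)^\top x-b(t)\in\operatorname{int}\mathcal K\quad(\forall t\in T).\tag{1.2}$$

This condition fails in simple applications. For instance, weighted approximation of a vector-valued function $g$ leads to minimizing $s$ over $(u,s)$ subject to $\|g(t)-G(t)u\|\le s\,\omega(t)$ for all $t$. If the weight $\omega\ge0$ vanishes somewhere, which enforces interpolation there, then (1.2) cannot hold.

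The method of [12] minimizes $f(x)+\frac12\varepsilon_k\|x\|^2$ subject to a finite working set of constraints. At the minimizer $v$, it looks for an index $t$ with

$$A(t)^\top v-b(t)+\gamma_ke\notin\mathcal K,\tag{1.3}$$

where $e$ is the central axis of $\mathcal K$. It adds this index, solves again, and drops the constraints with zero multipliers. When no such index exists, it records the current point and moves to the next parameters. Theorem 5.2 of [12] states that, under (1.2), if $\varepsilon_k\to0$ and $\gamma_k=O(\varepsilon_k)$, then

> **(C)** the recorded sequence $\{x^k\}$ is bounded, and each of its accumulation points is optimal.

The journal paper [13] treats general cones, again under a constraint qualification. Among later works, Oustry and Cerulli [14] obtain rates for a cutting-plane method with constraint dropping, assuming a compact domain, a strongly convex objective and a Slater point. Bigi and Tomassini [2] allow nonconvex data. They prove stationarity of accumulation points under bounded penalty parameters or a constraint qualification. If the iterates are confined to a compact set, optimality of accumulation points classically needs no constraint qualification [3]. The difficulty in (C) is to keep the iterates bounded when the solution set is unbounded and no bound on a solution is known.

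We prove three results.

1. We give a linear error bound without constraint qualification (Theorem 2.2). If the feasible set has dimension $d$, then on bounded sets the distance to it is at most a constant times the supremum of the distances to sets defined by $\min\{n,n-d+1\}$ constraints.

2. We replace (1.3) by a Euclidean test on at most $p$ indices and prove (C) under Assumption A alone, provided that $p\ge\min\{n,n-d+1\}$ and the parameters are coupled as above (Theorem 3.4). Thus $p=n$ works for every solvable problem. The value $p=1$ works whenever the feasible set has an interior point, which in the setting of [12] is strictly weaker than (1.2). Compactness of $T$, continuity of $A$ and $b$, and differentiability of $f$ are not needed.

3. The new test is more expensive than (1.3), so we ask whether it can be avoided. For $d\ge2$ and $p\le n-d$, no method in the oracle model of Section 5 guarantees (C) (Theorem 5.3). The model allows exact evaluation of the data, exact computation of a most violated constraint, and an almost best choice of $p$ indices to add to any working set.

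Several ingredients come from earlier work. Helly's theorem was applied to convex programming by Levin [10], and Das et al. [5] solve semi-infinite programs by a global search over $n$-tuples of indices. The case $d=n$ of our error bound is the classical interior-point estimate of [8]. Lemma 3.3 follows [12, Lemma 5.1], and selection of the least-norm solution is standard for Tikhonov regularization [16]. The lower bound combines duality-gap examples of the kind studied in [9], resisting oracles [11], and Gold's argument of waiting for a learner to commit itself [7]. Impossibility results for optimization with inexact input appear in [1]; our data are evaluated exactly. We know of no earlier result giving the threshold $n-d+1$.

Section 2 contains the error bound, and Section 3 the algorithm and its analysis. Section 4 returns to the test (1.3). Section 5 proves the lower bound, and Section 6 lists some limitations.

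We write $\|\cdot\|$ for the Euclidean norm and $\mathcal K^*$ for the dual cone of $\mathcal K$. For $E\subseteq T$, let

$$S(E):=\{x\in\mathbb R^n\mid A(t)^\top x-b(t)\in\mathcal K\ (\forall t\in E)\}.$$

These sets are closed and convex. We put $S:=S(T)$ and $d:=\dim S$. The optimal value, the solution set and the least-norm solution are denoted by $f^*$, $S^*$ and $x^*$.

## 2 Error bound without constraint qualification

This section compares $\operatorname{dist}(x,S)$ with

$$\Psi_p(x):=\sup\{\operatorname{dist}(x,S(E))\mid E\subseteq T,\ |E|\le p\}.$$

Clearly $\Psi_1\le\Psi_2\le\cdots\le\operatorname{dist}(\cdot,S)$. We first recall the tool that gives a reverse estimate.

**Proposition 2.1** (Helly's theorem [4]). *In an affine space of dimension $q$, consider a finite family of convex sets or an arbitrary family of compact convex sets. If every subfamily with at most $q+1$ members has a common point, then so does the whole family.*

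### 2.1 Distance to the feasible set

Fix a relative interior point $x_0$ of $S$. Choose $\rho>0$ such that $S$ contains every point of its affine hull within distance $\rho$ of $x_0$.

**Theorem 2.2.** *If $p\ge\min\{n,n-d+1\}$, then*

$$\operatorname{dist}(x,S)\le\Big(1+\frac{\|x-x_0\|}{\rho}\Big)\Psi_p(x)\qquad(\forall x\in\mathbb R^n).\tag{2.1}$$

*Proof.* Suppose first that $p\ge n$. Let $0\le\gamma<\operatorname{dist}(x,S)$, and let $B$ be the closed ball with center $x$ and radius $\gamma$. By compactness, $B$ and finitely many of the sets $S(\{t\})$ have no common point. By Proposition 2.1, at most $n+1$ of these sets already have no common point. One of them is $B$, because $S\ne\emptyset$. Hence $\Psi_n(x)>\gamma$, and so $\Psi_n(x)=\operatorname{dist}(x,S)$.

Suppose next that $p\ge n-d+1$. Translate so that $x_0=0$, and let $U$ be the linear span of $S$. Take $\gamma>\Psi_p(x)$ and put

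$$\mu:=\frac{\rho}{\rho+\gamma},\qquad Z:=\{\mu x+w\mid w\in U^\perp,\ \|w\|\le\mu\gamma\}.$$

Let $E\subseteq T$ with $|E|\le n-d+1$. There is $z\in S(E)$ with $\|z-x\|\le\gamma$. Write $z-x=a+w$ with $a\in U$ and $w\in U^\perp$, so that $\|a\|,\|w\|\le\gamma$. The point $-(\rho/\gamma)a$ lies in $S\subseteq S(E)$. Since $(1-\mu)\rho/\gamma=\mu$, convexity gives

$$\mu z+(1-\mu)\big(-(\rho/\gamma)a\big)=\mu x+\mu w\in Z\cap S(E).$$

The sets $Z\cap S(\{t\})$, $t\in T$, are compact convex subsets of an affine space of dimension $n-d$. We have shown that any $n-d+1$ of them intersect. Proposition 2.1 therefore gives $Z\cap S\ne\emptyset$, whence

$$\operatorname{dist}(x,S)\le(1-\mu)\|x\|+\mu\gamma=\frac{\gamma(\|x\|+\rho)}{\rho+\gamma}\le\Big(1+\frac{\|x\|}{\rho}\Big)\gamma .$$

Letting $\gamma\downarrow\Psi_p(x)$ proves (2.1). $\square$

The proof applies to any family of closed convex sets with nonempty intersection. The constant depends on that intersection and not on its representation.

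### 2.2 Dual form of the distance test

The next proposition expresses the distance test directly in terms of the data.

**Proposition 2.3.** *Let $E\subseteq T$ be finite and $\gamma\ge0$. Then $\operatorname{dist}(v,S(E))>\gamma$ if and only if there are $y_t\in\mathcal K^*$, $t\in E$, with*

$$\sum_{t\in E}y_t^\top\big(b(t)-A(t)^\top v\big)>\gamma\Big\|\sum_{t\in E}A(t)y_t\Big\|.\tag{2.2}$$

*Proof.* The distance exceeds $\gamma$ exactly when the compact convex set

$$\{(A(t)^\top u-b(t))_{t\in E}\mid\|u-v\|\le\gamma\}$$

misses the closed convex cone $\mathcal K^{|E|}$. By strict separation, this happens exactly when some $(y_t)\in(\mathcal K^*)^{|E|}$ defines a linear function with negative maximum over that set. The maximum equals the right side of (2.2) minus its left side. $\square$

For comparison, (1.3) says that $y^\top(b(t)-A(t)^\top v)>\gamma_k\,e^\top y$ for some $y\in\mathcal K^*$. For one index, the two tests thus differ only in the normalization of $y$.

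## 3 Regularized explicit exchange method with $p$ indices

We now build the test of Section 2 into the method of [12] and analyze the result.

### 3.1 Algorithm

For $\varepsilon>0$, let $F_\varepsilon(x):=f(x)+\frac12\varepsilon\|x\|^2$. Let $\mathrm P(\varepsilon,E)$ be the problem of minimizing $F_\varepsilon$ over $S(E)$. It has a unique solution by strong convexity.

**Algorithm 1**

**Step 0.** Choose an integer $p\ge1$, positive sequences $\varepsilon_k\to0$ and $\gamma_k\to0$, and a finite set $E^0\subseteq T$. Set $k:=0$.

**Step 1.** Set $r:=0$ and $T_0:=E^k$, and let $v^0$ solve $\mathrm P(\varepsilon_k,T_0)$.

- **(a)** Either find $N\subseteq T$ with $|N|\le p$ and $\operatorname{dist}(v^r,S(N))>\gamma_k/2$, or establish that $\Psi_p(v^r)\le\gamma_k$. In the second case, set $x^k:=v^r$ and $E^{k+1}:=T_r$, and go to Step 2.
- **(b)** Let $v^{r+1}$ solve $\mathrm P(\varepsilon_k,T_r\cup N)$.
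- **(c)** Choose $T_{r+1}\subseteq T_r\cup N$ such that $v^{r+1}$ also solves $\mathrm P(\varepsilon_k,T_{r+1})$. Increase $r$ by one and go to (a).

**Step 2.** Increase $k$ by one and go to Step 1.

We call one execution of (b) and (c) an *exchange*. For (a), it suffices to find an $N$ that attains $\Psi_p(v^r)$ up to an error $\gamma_k/2$. Any set $N$ that passes the test is acceptable, so cheap single-index searches may be tried first.

Step (c) does not refer to multipliers, since they need not exist. When they do, the dropping rule of [12] is an admissible choice. One can always arrange $|T_{r+1}|\le n$. Indeed, the sets $S(\{t\})$, $t\in T_r\cup N$, and the convex set $\{x\mid F_{\varepsilon_k}(x)<F_{\varepsilon_k}(v^{r+1})\}$ have no common point. By Proposition 2.1, the same holds for at most $n+1$ of them, and the last set must be among these.

### 3.2 Global convergence without constraint qualification

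We begin with two standard inequalities. By [15, Theorem 27.4], there is a subgradient $\xi\in\partial f(x^*)$ with $\xi^\top(u-x^*)\ge0$ for all $u\in S$. We fix such a $\xi$.

**Lemma 3.1.** *If $v$ solves $\mathrm P(\varepsilon,E)$, then*

$$F_\varepsilon(u)\ge F_\varepsilon(v)+\tfrac12\varepsilon\|u-v\|^2\qquad(\forall u\in S(E)).\tag{3.1}$$

*Moreover,*

$$f(x)\ge f^*-\|\xi\|\operatorname{dist}(x,S)\qquad(\forall x\in\mathbb R^n).\tag{3.2}$$

*Proof.* For $s\in(0,1)$, optimality and strong convexity give

$$F_\varepsilon(v)\le F_\varepsilon(v+s(u-v))\le(1-s)F_\varepsilon(v)+sF_\varepsilon(u)-\tfrac12\varepsilon s(1-s)\|u-v\|^2 .$$

Subtracting $F_\varepsilon(v)$, dividing by $s$ and letting $s\downarrow0$ yields (3.1). If $u$ is the projection of $x$ onto $S$, then $f(x)-f^*\ge\xi^\top(x-x^*)\ge\xi^\top(x-u)$, which gives (3.2). $\square$

**Proposition 3.2.** *Each exchange in iteration $k$ increases $F_{\varepsilon_k}(v^r)$ by more than $\varepsilon_k\gamma_k^2/8$. Consequently, Step 1 terminates finitely.*

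*Proof.* Since $v^{r+1}\in S(N)$, we have $\|v^{r+1}-v^r\|>\gamma_k/2$. Since $v^{r+1}\in S(T_r)$ and $v^r$ solves $\mathrm P(\varepsilon_k,T_r)$, the increase follows from (3.1). All the values are at most $F_{\varepsilon_k}(x^*)$, because $x^*$ is feasible for every subproblem. $\square$

The next lemma will also be used in Section 4.

**Lemma 3.3.** *Let $0<\varepsilon_k\to0$ and $\sigma_k\ge0$. Suppose that all accumulation points of $\{x^k\}$ lie in $S$ and that*

$$F_{\varepsilon_k}(x^k)\le F_{\varepsilon_k}(x^*),\qquad f(x^k)\ge f^*-\sigma_k(1+\|x^k\|).\tag{3.3}$$

*If $\sigma_k=O(\varepsilon_k)$, then* (C) *holds. If $\sigma_k=o(\varepsilon_k)$, then $x^k\to x^*$.*

*Proof.* The first inequality gives $f(x^k)\le f^*+\frac12\varepsilon_k\|x^*\|^2$, so every accumulation point lies in $S^*$. The two inequalities together give

$$\|x^k\|^2\le\|x^*\|^2+\frac{2\sigma_k}{\varepsilon_k}(1+\|x^k\|).\tag{3.4}$$

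Thus $\{x^k\}$ is bounded when $\sigma_k/\varepsilon_k$ is bounded. If $\sigma_k/\varepsilon_k\to0$, each accumulation point has norm at most $\|x^*\|$ and hence equals $x^*$. $\square$

We can now prove the main convergence theorem.

**Theorem 3.4.** *Let Assumption A hold, and let $\{x^k\}$ be generated by Algorithm 1 with $p\ge\min\{n,n-d+1\}$.*

1. *If $\gamma_k=O(\varepsilon_k)$, then $\{x^k\}$ is bounded and all its accumulation points solve SICP (1.1).*
2. *If $\gamma_k=o(\varepsilon_k)$, then the whole sequence converges to the least-norm solution $x^*$.*

*Proof.* For every $t\in T$ we have $\operatorname{dist}(x^k,S(\{t\}))\le\Psi_p(x^k)\le\gamma_k$, so accumulation points are feasible. Put $\kappa:=1+(1+\|x_0\|)/\rho$. Theorem 2.2 gives

$$\operatorname{dist}(x^k,S)\le\kappa\gamma_k(1+\|x^k\|).\tag{3.5}$$

By (3.2), the second inequality of (3.3) holds with $\sigma_k=\kappa\|\xi\|\gamma_k$. The first holds because $x^k$ minimizes $F_{\varepsilon_k}$ over a set containing $x^*$. Lemma 3.3 gives both assertions. $\square$

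For the parameters used in the experiments of [12], we can also count the exchanges.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.4, let $\varepsilon_k=\gamma_k=2^{-k}$. There is a constant $C$, depending only on $\|x^*\|$, $\|\xi\|$, $\|x_0\|$ and $\rho$, such that*

$$\operatorname{dist}(x^k,S)\le C2^{-k},\qquad|f(x^k)-f^*|\le C2^{-k},$$

*and iterations $0,\dots,k$ make at most $C4^k$ exchanges in total.*

*Proof.* All implied constants below depend only on the four stated quantities. Inequality (3.4) with $\sigma_k/\varepsilon_k=\kappa\|\xi\|$ gives $\|x^k\|=O(1)$. The two error estimates then follow from (3.5) and (3.3).

Let $k\ge1$. The point $x^{k-1}$ solves $\mathrm P(2\varepsilon_k,E^k)$, and $v^0\in S(E^k)$. By (3.1),

$$\begin{aligned}F_{\varepsilon_k}(v^0)&=F_{2\varepsilon_k}(v^0)-\tfrac12\varepsilon_k\|v^0\|^2\\&\ge f(x^{k-1})+\varepsilon_k\big(\|x^{k-1}\|^2+\|v^0-x^{k-1}\|^2-\tfrac12\|v^0\|^2\big)\ \ge\ f(x^{k-1}).\end{aligned}$$

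Hence $F_{\varepsilon_k}(x^*)-F_{\varepsilon_k}(v^0)=O(\varepsilon_k)$. For $k=0$, strong convexity and $\xi+x^*\in\partial F_1(x^*)$ give $F_1(x^*)-F_1(v^0)\le\frac12\|\xi+x^*\|^2$. By Proposition 3.2, iteration $k$ makes $O(\gamma_k^{-2})=O(4^k)$ exchanges. Summing over the iterations completes the proof. $\square$

**Remark 3.6.** Known degeneracy, such as an interpolation condition, need not increase $p$. Keep a finite set $E_0$ in every working set, and replace $S(N)$ by $S(E_0\cup N)$ in Step 1-(a) and in the definition of $\Psi_p$. The iterates stay in the affine hull of $S(E_0)$, where Theorem 2.2 applies to the sets $S(E_0\cup\{t\})$. Theorems 3.4 and 3.5 then hold for $p\ge\dim S(E_0)-d+1$.

## 4 The original test without the Slater condition

In this section $\mathcal K$ is a product of SOCs. By the *original method* we mean Algorithm 1 with Step 1-(a) replaced by the search for one index satisfying (1.3), the inner loop ending when there is none. This includes [12, Algorithm 2]. The following problem is covered by Theorem 3.4 with $p=1$, but the original method fails on it.

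**Example 4.1.** Let $n=2$, $f(x)=x_1$, $T=[0,1]$, and impose

$$\big(x_1+1,\ x_2,\ t^3(x_1+tx_2)\big)^\top\in\mathbb R^3_+\quad(\forall t\in T).$$

Then $S=\mathbb R^2_+$ and $f^*=0$. Run the original method with $E^0=\{1\}$ and $\varepsilon_k=\gamma_k=2^{-k-1}$.

The working set never becomes empty, since the unconstrained minimizer $(-1/\varepsilon_k,0)$ violates $x_1\ge-1$. Every inner iterate therefore has $v_1\ge-1$ and $v_2\ge0$, and (1.3) forces $t^3>\gamma_k$. So all working indices in iteration $k$ satisfy $t\ge\gamma_k^{1/3}$, and $(-1,\gamma_k^{-1/3})$ is feasible for its subproblems. It follows that

$$f(x^k)\le-1+\tfrac12(\varepsilon_k+\varepsilon_k^{1/3}).$$

An accumulation point would be feasible and have value at most $-1$, which is impossible. Hence $\|x^k\|\to\infty$.

For analytic data, a faster decrease of $\gamma_k$ repairs this failure. The argument combines the Łojasiewicz inequality with the classical coupling of parameters under a Hölder estimate [16]. We include it to show that $C^\infty$ cannot be replaced by analytic in Section 5.

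**Proposition 4.2.** *Let Assumption A hold. Let $T$ be compact and semialgebraic, and let $A$ and $b$ be real analytic near $T$. If $\gamma_k=o(\varepsilon_k^a)$ for every $a>0$, then the original method is well defined and $x^k\to x^*$.*

*Proof.* Let

$$\varphi(x,t):=\min\{\gamma\ge0\mid A(t)^\top x-b(t)+\gamma e\in\mathcal K\},\qquad\Phi(x):=\max_{t\in T}\varphi(x,t).$$

The functions $\varphi(\cdot,t)$ are convex and have a common Lipschitz constant $M>0$. Condition (1.3) thus implies $\operatorname{dist}(v,S(\{t\}))>\gamma_k/M$. As in Proposition 3.2, the inner loop terminates. Then $\Phi(x^k)\le\gamma_k$, so accumulation points are feasible.

The functions $\Phi$ and $\operatorname{dist}(\cdot,S)$ are continuous and globally subanalytic, and both vanish exactly on $S$. The Łojasiewicz inequality [6, Section 4] states that, on a compact ball, each of two such nonnegative functions with the same zeros is bounded by a constant times a positive power of the other. Hence there are $C,\alpha>0$ with $\operatorname{dist}(u,S)\le C\Phi(u)^\alpha$ for $\|u-x^*\|\le1$.

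Put $R_k:=\max\{1,\|x^k-x^*\|\}$ and $u^k:=x^*+(x^k-x^*)/R_k$. Convexity gives $\Phi(u^k)\le\gamma_k$ and, together with (3.2),

$$f(x^k)-f^*\ge R_k\big(f(u^k)-f^*\big)\ge-C\|\xi\|\gamma_k^\alpha R_k .$$

Lemma 3.3 applies with $\sigma_k=O(\gamma_k^\alpha)=o(\varepsilon_k)$. $\square$

## 5 Lower bound on the number of indices

This section shows that, for $d\ge2$, no choice of parameters or dropping rule, and no use of randomization, can lower the value of $p$ in Theorem 3.4.

### 5.1 Oracle model

Let $\mathcal P(n,d)$ be the class of solvable problems (1.1) with $f(x)=x_1$, $\mathcal K=\mathbb R_+$, $T=[0,1]$, $A$ and $b$ of class $C^\infty$, and $\dim S=d$.

**Definition 5.1.** A *$p$-index method* obtains information about $A$ and $b$ through the following queries.

- **(Q1)** Given $t\in T$, return the values and all derivatives of $A$ and $b$ at $t$.
- **(Q2)** Given $x\in\mathbb R^n$, return $\min_{t\in T}(A(t)^\top x-b(t))$ and a minimizer.
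- **(Q3)** Given $v\in\mathbb R^n$, a finite set $E_0\subseteq T$ and $\gamma>0$, return a set $N\subseteq T$ with $|N|\le p$ and
$$\operatorname{dist}(v,S(E_0\cup N))>\sup_{|E|\le p}\operatorname{dist}(v,S(E_0\cup E))-\gamma .$$

At each step, the method either makes a query or outputs its next iterate. Its choice is a Borel function of a random seed and the previous answers. Any guarantee must hold whichever valid answers are returned.

There is no restriction on memory or on computation between queries. Algorithm 1 can be run as a $p$-index method, using (Q1) and (Q3) with $E_0=\emptyset$. The original method needs only (Q1) and (Q2).

### 5.2 A family of problems

Let $d\ge2$ and $1\le p\le c:=n-d$. Write $w\in\mathbb R^c$ for the last $c$ coordinates of $x$; these do not include $x_1$ or $x_2$. Let $u_1,\dots,u_c$ be the standard basis of $\mathbb R^c$, and put $u_0:=-(u_1+\dots+u_c)$. For $\theta\in[0,1]^c$, $0\le j\le c$ and $l\ge1$, define

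$$g_{j,l}(x):=u_j^\top w-2^{-l}\big(\lceil2^lu_j^\top\theta\rceil-1\big).$$

When $w=\theta$, this function takes a value in $(0,2^{-l}]$. The system $g_{j,l}(x)\ge0$ for all $j,l$ is therefore equivalent to $u_j^\top(w-\theta)\ge0$ for all $j$, that is, to $w=\theta$.

Let $\nu=(\nu_1<\nu_2<\cdots)$ be a nonempty, finite or infinite sequence of positive integers. We form a list $h_1,h_2,\dots$ of affine functions. It starts with $x_1+1$ and $x_2$, and continues with groups $l=1,2,\dots$ of $c+2$ functions each. Group $l$ consists of $g_{0,l},\dots,g_{c,l}$ and a last member equal to

$$\begin{cases}g_{0,l}(x)+2^{-l}(ix_1+x_2)&\text{if }l=\nu_i\text{ for some }i,\\0&\text{otherwise.}\end{cases}\tag{5.1}$$

All coefficients are rational. Since $i\le\nu_i$, they are bounded by a constant depending only on $c$.

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that is positive exactly on $(1,2)$ and equals $1$ exactly at $3/2$. Let $\mathrm Q(\theta,\nu)$ be the problem with

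$$A(t)^\top x-b(t):=\sum_{s\ge1}2^{-s^2}\beta(2^st)\,h_s(x).$$

The $s$th term vanishes outside $I_s:=(2^{-s},2^{1-s})$, and these intervals are disjoint. The $q$th derivatives of its coefficients are $O(2^{qs-s^2})$. Hence $A$ and $b$ are $C^\infty$, and they vanish with all their derivatives outside $\bigcup_sI_s$. An index in $I_s$ imposes $h_s(x)\ge0$, and the remaining indices impose nothing.

The feasible set is thus

$$S=\{x\mid w=\theta,\ x_1\ge-1,\ x_2\ge0,\ ix_1+x_2+\eta_i\ge0\text{ for each term }\nu_i\text{ of }\nu\}$$

for some numbers $\eta_i\in(0,1]$. It has dimension $d$, and there are two cases.

- If $\nu$ has exactly $i$ terms, then $f^*=-1$ and $\emptyset\ne S^*\subseteq\{x\mid x_1=-1,\ x_2\ge i-1\}$.
- If $\nu$ is infinite, then $S=\{x\mid w=\theta,\ x_1\ge0,\ x_2\ge0\}$, and $f^*=0$ is attained.

In both cases $\mathrm Q(\theta,\nu)\in\mathcal P(n,d)$.

For these problems we fix the following valid answers. In (Q2), the largest minimizer is returned. For (Q3), we enumerate once all sets of at most $p$ midpoints of the intervals $I_s$, and return the first set that is a valid answer.

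The next lemma says that a single query cannot detect sufficiently late terms of $\nu$. It is the only place where $p\le c$ is used.

**Lemma 5.2.** *Fix $\theta$ and a finite $\nu$. Consider any query other than a query* (Q2) *at a point with $w=\theta$. There is an integer $\lambda$, a Borel function of the query, with the following property. If $\nu'$ is obtained by appending to $\nu$ finitely or infinitely many terms, all at least $\lambda$, then the query has the same answer for $\mathrm Q(\theta,\nu')$ as for $\mathrm Q(\theta,\nu)$.*

*Proof.* Passing from $\nu$ to $\nu'$ replaces some zero functions, in groups $l\ge\lambda$, by nonzero functions of the form (5.1). Call these functions *new*. Their intervals $I_s$ approach $0$ as $\lambda\to\infty$.

For (Q1), the given $t$ lies in none of these intervals once $\lambda$ is large. For (Q2), the point $x$ is infeasible because $w\ne\theta$, so the minimum is negative. The new terms of the series at $x$ tend to $0$ uniformly as $\lambda\to\infty$. For large $\lambda$, they change neither the minimum nor the minimizers.

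For (Q3), take $\lambda$ so large that no index of $E_0$ belongs to a new function. Let $D$ and $D'$ be the suprema in (Q3) for $\nu$ and $\nu'$. Clearly $D\le D'<\infty$. We claim that $D'\to D$ as $\lambda\to\infty$, uniformly in $\nu'$.

Say that a nonzero function in a group has *type* $j$ if its gradient with respect to $w$ is $u_j$. Let $\hat x$ be the point with $x_1=x_2=1$, $w=\theta$ and all other coordinates zero. Every nonzero $h_s$ is positive at $\hat x$. Any $c$ of the vectors $u_0,\dots,u_c$ are linearly independent, so for each $j$ there is $w^j$ with $u_{j'}^\top w^j=1$ for all $j'\ne j$.

Let $\hat x^j$ be obtained from $\hat x$ by replacing $\theta$ with $\theta+\tau w^j$. Here $\tau$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which all of $\hat x^0,\dots,\hat x^c$ lie in $S(E_0)$. It exists because $E_0$ is finite. At $\hat x^j$, the functions $x_1+1$ and $x_2$ are positive, and every function of a type other than $j$ is at least $\tau$.

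Now let $|E|\le p$, and consider the functions indexed by $E$ in $\mathrm Q(\theta,\nu')$. There are $c+1>p$ types, so some type $j$ does not occur among them. Replace each new function among them by the function $g_{0,l}$ of its group, and let $\tilde E$ be the resulting index set. The set $S(E_0\cup\tilde E)$ is the same in both problems. The projection $z$ of $v$ onto it therefore satisfies $\|z-v\|\le D$.

By (5.1) and $i\le l$, every new function indexed by $E$ is at least $-\zeta$ at $z$, where

$$\zeta:=2^{-\lambda}(\lambda+1)(\|v\|+D).$$

Each such function is at least $\tau$ at $\hat x^j$. All other functions indexed by $E_0\cup E$ are nonnegative at both $z$ and $\hat x^j$. Hence $(\tau z+\zeta\hat x^j)/(\tau+\zeta)$ satisfies all constraints indexed by $E_0\cup E$. Since $E$ was arbitrary,

$$D'\le D+\frac{\zeta}{\tau}\Big(\|v\|+D+\max_j\|\hat x^j\|\Big),$$

which proves the claim.

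Let $N$ be the answer for $\nu$. For large $\lambda$, neither $N$ nor its finitely many predecessors in the enumeration involve new functions. The predecessors remain invalid because $D'\ge D$. The set $N$ remains valid for large $\lambda$, by the claim and the strict inequality in (Q3).

In each case, the requirements on $\lambda$ are explicit Borel conditions on the query that do not involve $\nu'$. We take the least integer satisfying them. $\square$

### 5.3 Impossibility of global convergence

**Theorem 5.3.** *Let $d\ge2$, $1\le p\le n-d$ and $\pi\in(0,1]$. Suppose that, on every problem in $\mathcal P(n,d)$, a $p$-index method outputs with probability at least $\pi$ an infinite sequence satisfying*

$$\liminf_{k\to\infty}\operatorname{dist}(x^k,S^*)=0 .$$

*Then there is a problem in $\mathcal P(n,d)$ on which, with probability at least $\pi$, a subsequence of its iterates satisfies*

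$$\|x^k\|\to\infty\quad\text{and}\quad f(x^k)\le f^*-\tfrac12 .\tag{5.2}$$

*Proof.* We first choose $\theta$. A fixed query has only countably many possible answers over all the problems $\mathrm Q(\theta,\nu)$:

- An answer to (Q1) is zero or is determined by one affine function with rational coefficients.
- An answer to (Q2) is either the value $0$ with $t=1$, or a value $2^{-s^2}h_s(x)$ with the midpoint of $I_s$.
- An answer to (Q3) is a finite set of midpoints.

By induction on the number of steps, the method with a fixed seed can make only countably many different queries on the entire family. For a fixed seed and a finite $\nu$, there are thus only countably many $\theta$ for which the run on $\mathrm Q(\theta,\nu)$ makes a query (Q2) with $w=\theta$. There are countably many finite $\nu$. By Fubini's theorem, we can therefore fix $\theta\in[0,1]^c$ such that, for every finite $\nu$, the run on $\mathrm Q(\theta,\nu)$ almost surely makes no such query.

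We next construct an infinite sequence $\nu$, starting with $\nu_1:=1$. Suppose that $\nu_1,\dots,\nu_i$ have been chosen, and run the method on $\mathrm Q(\theta,(\nu_1,\dots,\nu_i))$. By the hypothesis and the description of $S^*$, with probability at least $\pi$ it outputs an iterate with

$$k\ge i,\qquad x^k_1\le-\tfrac12,\qquad x^k_2\ge i-2 .\tag{5.3}$$

Only finitely many queries precede the first such iterate. Almost surely, Lemma 5.2 applies to all of them. Let $\Lambda_i$ be the largest of their integers $\lambda$, or $0$ if there are no such queries. Choose $\nu_{i+1}>\nu_i$ so large that the event

$$G_i:=\{\text{an iterate satisfying (5.3) is output, and }\Lambda_i\le\nu_{i+1}\}$$

has probability at least $\pi-2^{-i}$.

Finally, run the method with the same seed on $\mathrm Q(\theta,\nu)$ for the resulting infinite $\nu$. On $G_i$, Lemma 5.2 and induction on the queries show that this run agrees with the $i$th run up to the first iterate satisfying (5.3). The probability that infinitely many $G_i$ occur is at least $\limsup_i\Pr(G_i)\ge\pi$. On that event, the run contains iterates satisfying (5.3) for arbitrarily large $i$. Since $f^*=0$ for this problem, (5.2) follows. $\square$

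Combining the two main theorems gives the exact threshold.

**Corollary 5.4.** *Let $2\le d\le n$, $p\ge1$ and $\frac12<\pi\le1$. A $p$-index method that satisfies* (C) *with probability at least $\pi$ on every problem in $\mathcal P(n,d)$ exists if and only if $p\ge n-d+1$. The same holds with* (C) *replaced by $\operatorname{dist}(x^k,S^*)\to0$ or by $x^k\to x^*$.*

*Proof.* Sufficiency follows from Theorem 3.4 with $\gamma_k=o(\varepsilon_k)$. Each of the three properties implies $\operatorname{dist}(x^k,S^*)\to0$, which excludes (5.2) because $f$ is linear. If $p\le n-d$, Theorem 5.3 would give two disjoint events, each of probability greater than $\frac12$. $\square$

## 6 Concluding remarks

For solvable convex problems, the Slater condition in [12, Theorem 5.2] can be deleted if the exchange step examines $\min\{n,n-d+1\}$ indices jointly in the Euclidean metric. For $d\ge2$, no smaller number suffices in the model of Definition 5.1. In particular, for $n\ge3$, no method that only evaluates the data and finds most violated constraints can guarantee (C) on all solvable problems.

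These results have three limitations. The search in Step 1-(a) is a global optimization problem over $T^p$, and Theorem 3.5 does not count its cost; for $p=n$, it amounts to estimating the distance to $S$. The lower bound does not cover $d\le1$. It also does not cover an oracle that returns the exact supremum in (Q3).
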